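# Koopman Predictors of Generic Systems Need Polylogarithmic or Linear Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koopman methods forecast a nonlinear system by lifting its state once and then running a linear time-invariant (LTI) model. They are useful only if the lifted dimension, or rank, grows slowly with the horizon $H$, and exact models are ruled out already for simple multistable systems. We prove a dichotomy for forecasts that are accurate uniformly over all initial conditions and all $H$ steps. For an open and dense set of smooth systems, the necessary rank either lies between $\log^2H$ and $\log^3H$ or is of order $H$. The first case covers all Morse–Smale systems and is attained by sampling eigenvalues log-uniformly on the unit circle. In contrast, sampling them uniformly from the unit disk needs almost linear rank even for a bi-stable system. Two further results hold for every continuous system on a compact space. Suitably sampled unit-circle eigenvalues match the best time-varying linear model up to logarithmic factors. A variational principle identifies absolutely continuous Koopman spectrum as the exact obstruction to time-varying models of sublinear rank.

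## 1 Introduction

Planning and control call for forecasts that are cheap to evaluate and easy to optimize over. Koopman operator theory suggests taking them from a linear model in lifted coordinates. For a system $x^+=F(x)$ with output $q$, one seeks
$$q(F^tx)\approx c^\top A^t g(x),\qquad 0\le t<H. \tag{1}$$
Following Bevanda et al. [1], we call $(A,c,g)$ an *LTI predictor* and the size $D$ of $A$ its *rank*. Rank $H$ always suffices, because $g$ can list the whole trajectory and $A$ can shift the list. The real question is when a much smaller rank will do.

Koopman Kernel Regression (KKR) [1] draws the eigenvalues of $A$ at random. Its guarantees concern a non-recurrent domain and a sufficiently large rank. It leaves open how large the rank must be, how to sample eigenvalues in asymptotic regimes, and how to control the error uniformly. The impossibility theorems for systems with several limit sets [3, 4] suggest that the answers could be discouraging.

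We show that multistability costs only a polylogarithmic rank, whereas chaos forces the trivial rank up to a constant. For generic systems and outputs, at a fixed small accuracy, there are two regimes (Theorem 5):

| Dynamics | Least rank | Least kernel norm | Least invariance defect at rank $D$ |
|---|---|---|---|
| Morse–Smale | between $\log^2H$ and $\log^3H$ | $\log H$ | between $e^{-CD^{1/2}}$ and $e^{-D^{1/3}/C}$ |
| Horseshoe | $H$ | $\sqrt H$ | $D^{-1/2}$ |

No result assumes non-recurrence. We do not determine the exact exponent between 2 and 3 in the first row.

Section 2 states the problem and reviews related work. Section 3 constructs predictors, and Section 4 gives the lower bounds and the dichotomy. Section 5 treats examples, including two benchmarks of [1]. The proofs are in the supplementary material.

**Notation.** Vectors in $\mathbb C^H$ are indexed by $\mathbb H=\{0,\dots,H-1\}$, with $H\ge2$. We write $u\cdot z=\sum_tu(t)z(t)$ and $\hat u(\theta)=\sum_tu(t)e^{it\theta}$. The Euclidean norm is $|\cdot|$. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized Lebesgue measure $m$. A *full orbit* is a sequence $(x_k)_{k\in\mathbb Z}$ with $Fx_k=x_{k+1}$. Unless called absolute, the constants $C$ and those in $\lesssim$ and $\asymp$ may depend on $F$, $q$ and $\varepsilon$, but not on $H$ or $D$.

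## 2 Problem Statement and Related Work

### 2.1 Problem Statement

Let $F$ be a continuous map of a compact metric space $\mathbb X$ into itself. An ODE enters through its time-$\Delta t$ map on a compact forward-invariant set. The output $q\in C(\mathbb X)$ is real or complex, scaled so that $\|q\|_\infty\le1$. Its trajectories are $y_x=(q(F^tx))_{t\in\mathbb H}$.

A predictor consists of $A\in\mathbb C^{D\times D}$, $c\in\mathbb C^D$ and a continuous $g:\mathbb X\to\mathbb C^D$. Passing to real coordinates at most doubles $D$. We use uniform versions of the two objectives in [1].

**(OR)** *Output reconstruction:* $\ |q(F^tx)-c^\top A^tg(x)|\le\varepsilon$ for all $x\in\mathbb X$ and $t\in\mathbb H$.

**(KI)** *Koopman-invariance:* $\ |g(Fx)-Ag(x)|\le\ell$ for all $x\in\mathbb X$.

**Definition 1.**

- The *LTI rank* $D_H(\varepsilon)$ is the least rank of a predictor satisfying (OR).
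- The *time-varying rank* $R_H(\varepsilon)$ is the least dimension of a subspace of $\mathbb C^H$ that is within sup-distance $\varepsilon$ of every $y_x$.
- The *invariance defect* $\ell_D(\varepsilon)$ is the infimum of $\ell$ in (KI) over rank-$D$ predictors with $\|A\|\le1$, $|c|\le1$ and $\|q-c^\top g\|_\infty\le\varepsilon$.

The rank $R_H$ covers every model $\sum_ja_j(t)g_j(x)$, with arbitrary functions of time and even discontinuous features. Hence $R_H(\varepsilon)\le D_H(\varepsilon)\le H$. The normalization in $\ell_D$ prevents shrinking the defect by rescaling, and it makes the forecast error at time $t$ at most $\varepsilon+t\ell$.

### 2.2 Related Work

**Existence of linear models.** Eigenfunction predictors are universal on non-recurrent domains [2], and KKR builds on this fact. Exact linear embeddings are characterized for large classes of flows in [5]. On a path-connected domain with precompact trajectories, several but countably many limit sets exclude a continuous injective one [4]. These results do not give the rank needed for a prescribed accuracy.

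**Dimension bounds.** The closest work is that of Hauser and Hölz [6]. For measure-preserving systems they prove $L^2$ lower bounds that are linear in the horizon, using Voiculescu's approximation entropy [7] and its link to Lebesgue spectrum. The linear lower bound on the rank of chaotic systems is essentially theirs; see also [8]. Recent scaling studies obtain rates or convergence under assumptions on spectral decay or on the dictionary [9, 10].

**Approximate rank and random features.** Our tools come largely from this area. The approximate rank of a finite matrix is comparable to a squared factorization norm up to a logarithm [11]. The triangular all-ones matrix has approximate rank between $\log^2H$ and $\log^3H$ [12], and testing it against the Hilbert matrix is classical [13]. Log-uniform random frequencies appear in Bourgain's sine sums [14]. Our sampling lemma is a random-feature bound [15], proved by Maurey's method as in margin bounds and restricted isometry estimates [16, 17].

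Our contribution is to tie these quantities to dynamics. Shift-invariance of the set of trajectories converts arbitrary linear models into LTI ones. Simple recurrence reduces the problem to step functions. Invariant measures determine the leading growth of the kernel norm exactly.

## 3 Koopman Spectral Sampling

### 3.1 A Convex Surrogate for the Rank

For an eigenvalue $\mu=e^{i\theta}$, the time factor in the kernel of [1] is $e^{i(t-s)\theta}$. Averaging over a probability measure $\rho$ on $\mathbb T$ gives a kernel on $\mathbb H$ with RKHS norm
$$\|z\|_\rho=\inf\Big\{\|h\|_{L^2(\rho)}:\ z(t)=\int e^{it\theta}h(\theta)\,d\rho(\theta)\ \text{ for all }t\in\mathbb H\Big\}.$$
By Cauchy–Schwarz and the Riesz representation theorem,
$$\|z\|_\rho\le B\iff |u\cdot z|\le B\|\hat u\|_{L^2(\rho)}\quad\text{for all }u\in\mathbb C^H. \tag{2}$$

**Definition 2.** The measure $\rho$ is *$(B,\varepsilon)$-admissible* if every $y_x$ is within sup-distance $\varepsilon$ of some $z$ with $\|z\|_\rho\le B$. The *kernel norm* $B_H(\varepsilon)$ is the infimum of the $B$ for which such a $\rho$ exists.

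**Theorem 1 (Near-optimality of spectral sampling).** *The following hold for every $(\mathbb X,F,q)$ and $0\le\varepsilon\le1$, with an absolute constant $C$.*

*(i) If $F$ is onto, then $B_H(\varepsilon)\le\sqrt{8R_H(\varepsilon)}$. In general, $B_H(\varepsilon)\le C\sqrt{R_H(\varepsilon)}\,\log H$.*

*(ii) Let $\rho$ be $(B,\varepsilon)$-admissible, $0<\eta\le B$ and $0<\delta<1$. Draw $\theta_1,\dots,\theta_D$ independently from $\rho$, where*
$$D\ge C(B/\eta)^2\log^2(2B/\eta)\log(H/\delta).$$
*Set $A=\operatorname{diag}(e^{i\theta_j})$ and $c=D^{-1/2}\mathbf 1$. With probability at least $1-\delta$, some continuous $g$ with $|g|\le14B$ satisfies (OR) with error $\varepsilon+\eta$.*

For surjective $F$ and $\varepsilon>0$, the two parts give
$$D_H(2\varepsilon)\le C\varepsilon^{-2}R_H(\varepsilon)\log^3(H/\varepsilon).$$
For general $F$ there is an extra factor $\log^2H$. Thus time-varying dynamics, Jordan blocks and eigenvalues off the circle can save only logarithmic factors.

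**Remark 1.** The bound $\|z\|_\rho\le B$ is equivalent to $zz^*\preceq B^2T_\rho$, where $T_\rho$ is the Toeplitz matrix of $\rho$. For finitely many trajectories, finding the best $\rho$ is therefore a semidefinite program.

### 3.2 Selecting Eigenvalues

For a large class of systems a good distribution is explicit. Recall that a point is *wandering* if it has a neighborhood $W$ with $F^t(W)\cap W=\emptyset$ for all large $t$. For a flow, $t$ is real here.

**Definition 3.** A map is *regular* if its non-wandering set is a finite union of periodic orbits. A sampled $C^1$ vector field is *regular* if its non-wandering set consists of finitely many equilibria and hyperbolic closed orbits.

This includes all Morse–Smale systems and all gradient flows with finitely many critical points, in any dimension. The equilibria may be degenerate.

Let $w$ be the $2H$-periodic sequence equal to $1$ on $[0,H)$ and to $0$ on $[-H,0)$. Expand it as $w(t)=\sum_{-H<k\le H}w_ke^{i\pi kt/H}$. Then $w_0=\frac12$, the other even coefficients vanish, and $|w_k|=(2H|\sin(\pi k/2H)|)^{-1}$ for odd $k$. Define
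$$L_H=\sum_k|w_k|=\frac{\log H}{\pi}+O(1),\qquad \rho_H=\frac1{L_H}\sum_k|w_k|\,\delta_{\pi k/H}. \tag{3}$$
This distribution gives roughly equal mass to each octave between $1/H$ and $1$.

**Theorem 2 (Polylogarithmic rank).** *Let the system be regular and $\varepsilon>0$. There are a finite set $\Theta\subset\mathbb T$ and a constant $C$, both independent of $H$, with the following property. For $0<\delta<1$, draw $n\ge C\log^2H\,\log(H/\delta)$ frequencies $\theta_j$ independently from $\rho_H$. Let $A$ be diagonal with the $D=n|\Theta|$ eigenvalues*
$$e^{i(\omega+\theta_j)},\qquad\omega\in\Theta,\quad 1\le j\le n,$$
*and let $c=D^{-1/2}\mathbf 1$. With probability at least $1-\delta$, some continuous $g$ with $|g|\le C\log H$ satisfies (OR). Moreover,*
$$D_H(\varepsilon)\lesssim\log^3H,\qquad B_H(\varepsilon)\lesssim\log H.$$
*If $\bigcap_tF^t(\mathbb X)$ equals the non-wandering set, then $D_H(\varepsilon)$ is bounded in $H$.*

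The set $\Theta$ consists of $0$ and finitely many harmonics of the periodic orbits. If there are only equilibria, then $\Theta=\{0\}$ and the sampling distribution does not depend on the system.

The guarantee includes initial conditions on or near basin boundaries. Such trajectories can wait arbitrarily long before switching, which is why every time scale must be represented. Diffuse distributions fail to do this.

**Proposition 1 (Diffuse sampling).** *Suppose a full orbit satisfies $q(x_k)\to\alpha_\pm$ as $k\to\pm\infty$, and let $0<\varepsilon\le|\alpha_+-\alpha_-|/8$. Draw $\mu_1,\dots,\mu_D$ independently from a distribution on $\mathbb C$ with $\mathbb P(|\mu-1|\le r)\le Kr$ for $0<r<1$. If $A=\operatorname{diag}(1,\mu_1,\dots,\mu_D)$ admits $c,g$ satisfying (OR) with probability at least $\frac12$, then $D\gtrsim H/\log^2H$ for large $H$, with a constant depending also on $K$.*

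Every rotation-invariant distribution qualifies, including the uniform distribution on the disk used in [1]. For regular systems with such an orbit, (3) lowers the rank from almost linear to polylogarithmic.

**Remark 2.** These spectra can be combined with any learned forecast $\tilde y$ of $y_x$. Suppose $(A,c)$ admits (OR), and let $z$ be a best sup-norm approximation to $\tilde y$ of the form $(c^\top A^tb)_t$. The triangle inequality gives $\|z-y_x\|_\infty\le\varepsilon+2\|\tilde y-y_x\|_\infty$.

## 4 Rank Guarantees

### 4.1 Connecting Orbits

A single orbit with different past and future statistics forces the rank to grow.

**Theorem 3 (Logarithmic lower bound).** *In any system, let $(x_k)$ be a full orbit and $\omega\in\mathbb T$. Suppose that the limits*
$$\alpha_\pm=\lim_{n\to\infty}\frac1n\sum_{k=1}^ne^{\mp i\omega k}q(x_{\pm k})$$
*exist, and put $J=|\alpha_+-\alpha_-|$. Then*
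$$\min\big\{B_H(\varepsilon),\,(1+\varepsilon)\sqrt{R_H(\varepsilon)}\big\}\ge\frac{J-2\varepsilon-o(1)}{\pi}\log H.$$

### 4.2 A Variational Principle

For an invariant probability measure $\nu$, the spectral measure $\sigma_\nu$ of $q$ is defined by
$$\int e^{ik\theta}d\sigma_\nu=\int(q\circ F^k)\,\bar q\,d\nu,\qquad k\ge0.$$
Let $f_\nu$ be the density of its absolutely continuous part, and set
$$\Lambda_\nu=\int\sqrt{f_\nu}\,dm,\qquad\Lambda=\sup_\nu\Lambda_\nu.$$
The supremum includes non-ergodic measures.

**Theorem 4 (Variational principle).** *For every $(\mathbb X,F,q)$ and $\varepsilon\ge0$,*
$$\Lambda-\varepsilon\le\liminf_{H\to\infty}\frac{B_H(\varepsilon)}{\sqrt H}\le\limsup_{H\to\infty}\frac{B_H(\varepsilon)}{\sqrt H}\le\Lambda.$$
*In particular, $B_H(0)/\sqrt H\to\Lambda$. If $\varepsilon<\Lambda$, then*
$$\liminf_{H\to\infty}\frac{R_H(\varepsilon)}H\ge\Big(\frac{\Lambda-\varepsilon}{1+\varepsilon}\Big)^2.$$
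*Furthermore, $R_H(\varepsilon)=o(H)$ for every $\varepsilon>0$ if and only if every $\sigma_\nu$ is singular.*

### 4.3 The Dichotomy

By the solved cases of the weak Palis conjecture [18, 19, 20], the preceding results cover an open and dense set of systems.

**Theorem 5 (Dichotomy).** *Let $\mathbb X$ be a closed manifold. Consider its $C^1$ diffeomorphisms if $\dim\mathbb X\ge1$, or its sampled $C^1$ vector fields if $\dim\mathbb X\in\{2,3\}$. The systems that are Morse–Smale or have a horseshoe form an open and dense set. For each of them there is an open and dense set of outputs $q\in C(\mathbb X)$ such that, for all sufficiently small $\varepsilon>0$ and all large $H$ and $D$, the following holds.*

*(a) In the Morse–Smale case,*
$$\log^2H\lesssim R_H(\varepsilon)\le D_H(\varepsilon)\lesssim\log^3H,\qquad B_H(\varepsilon)\asymp\log H,$$
$$e^{-CD^{1/2}}\le\ell_D(\varepsilon)\le e^{-D^{1/3}/C}.$$

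*(b) In the horseshoe case,*
$$R_H(\varepsilon)\asymp D_H(\varepsilon)\asymp H,\qquad B_H(\varepsilon)\asymp\sqrt H,\qquad\ell_D(\varepsilon)\asymp D^{-1/2}.$$

Part (a) quantifies the obstruction caused by multiple limit sets. The invariance defect is never zero, but it decays faster than every power of the rank.

## 5 Examples

**Bi-stable system.** Take $\dot x=4x-4x^3$ from [1], with $\mathbb X=[-1,1]$ and $q(x)=x$. For $0<\varepsilon<\frac12$, the rank lies between $\log^2H$ and $\log^3H$ up to constants, and
$$B_H(\varepsilon)=\Big(\frac{1-2\varepsilon}{\pi}+o(1)\Big)\log H.$$
The lower bounds are Theorem 3 for the orbit from $0$ to $1$. For the upper bound on $B_H$, assume $x\ge0$ by symmetry and clip the monotone trajectory to $[\varepsilon,1-\varepsilon]$. The result is a constant plus steps of total height at most $1-2\varepsilon$. Each unit step has $\rho_H$-norm at most $L_H$, so Lemma 1(i) below gives $B_H(\varepsilon)\le1+(1-2\varepsilon)L_H$.

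**Van der Pol oscillator.** Take the position as output. On a trapping disk the system is regular, with one unstable equilibrium and one hyperbolic cycle. A suitably phased connecting orbit has output tending to $0$ in the past and to a nonzero almost periodic sequence in the future. Theorem 3 applies at a frequency of that sequence, so for small $\varepsilon$ the rank again lies between $\log^2H$ and $\log^3H$. On a trapping annulus around the cycle, the rank is bounded.

**Quadratic map.** For $F(x)=2x^2-1$ on $[-1,1]$ and $q(x)=x$, the arcsine measure has $f_\nu=\frac12$. The rank is therefore linear for every $\varepsilon<1/\sqrt2$.

**Intermediate growth.** Let $F(\omega,\phi)=(\omega,\phi+\omega)$ on $K\times\mathbb T$, with $K\subset\mathbb T$ compact, and let $q=e^{i\phi}$. Let $n_H$ be the size of a largest $2\pi/H$-separated subset of $K$. Then $D_H(\varepsilon)\asymp n_H$ for $0<\varepsilon<1$.

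For the upper bound, use an $\varepsilon/H$-net of $K$ as frequencies and apply Lemma 2. For the lower bound, apply Lemma 5 with $x=(\omega,0)$, $\omega$ uniform on the separated set, and $u(t)=\sqrt{n_H/(2H)}\,e^{-i\omega t}$. The large sieve (F3) verifies its hypothesis. Cantor sets $K$ thus give every rate $H^a$ with $0<a<1$, so the dichotomy does not extend to all compact systems.

## 6 Conclusion

For generic smooth systems, uniformly accurate LTI prediction needs polylogarithmic rank in the Morse–Smale case and linear rank in the presence of a horseshoe. Random eigenvalues, as proposed in [1], are nearly optimal for every system once their distribution is chosen well.

Three questions remain. The exponent in Theorem 5(a) has the same gap as the bounds of [12] for the triangular matrix. Our results concern representation, and the lifting $g$ may be steep near basin boundaries, so the cost of learning it is a separate problem. Finally, the lower bounds assume a linear readout and do not apply to nonlinear decoders.

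# Supplementary Material

Appendix A states the external results we use. Appendix B contains the proofs.

## A Background

**(F1) John's theorem** [21]. An $R$-dimensional complex normed space has a linear isomorphism $b$ onto $\mathbb C^R$ with $\|v\|\le|b(v)|\le\sqrt R\|v\|$. Apply this to an optimal subspace for $R=R_H(\varepsilon)$. Writing its coordinate functionals as $a_t\in\mathbb C^R$, we obtain vectors $b_x\in\mathbb C^R$ with
$$|y_x(t)-a_t\cdot b_x|\le\varepsilon,\qquad|a_t|\le1,\qquad|b_x|\le(1+\varepsilon)\sqrt R. \tag{4}$$

**(F2) Hoeffding and Chernoff bounds.** The mean of $n$ independent copies of a complex variable bounded by $L$ deviates from its expectation by more than $\eta$ with probability at most $4e^{-n\eta^2/(4L^2)}$. If $\rho_D$ is the empirical measure of $D$ independent samples from $\rho$, then a fixed set $E$ satisfies $\rho(E)>2\rho_D(E)+p$ with probability at most $e^{-pD/8}$.

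**(F3) Hilbert's inequality and the large sieve** [22]. The matrix with entries $1/(t-s)$ and zero diagonal has operator norm at most $\pi$. If the points $\omega_j$ are $2\pi/H$-separated, then $\sum_j|\hat v(\omega_j)|^2\le2H|v|^2$ for $v\in\mathbb C^H$.

**(F4) Szegő's theorem for measures** [23]. Let $\sigma$ be a finite positive measure on $\mathbb T$ whose absolutely continuous part has density $f$. Let $\Sigma_H=(\int e^{i(t-s)\theta}d\sigma)_{t,s\in\mathbb H}$. Then $H^{-1}\operatorname{tr}\psi(\Sigma_H)\to\int\psi(f)\,dm$ for every continuous compactly supported $\psi$.

**(F5) Carl–Pajor** [24]. For each $a>0$ there is $C_a$ with the following property. Every linear map $S$ from $\ell_1^H$ to a Hilbert space satisfies $\|Su\|\le C_aH^{-1/2}\|S\|\|u\|_1$ on some subspace $E$ of codimension at most $aH$. The complex case follows from the real one by passing to $E\cap iE$.

**(F6) Rokhlin** [25]; see also [6, Proposition 4.6]. The Koopman operator of an invertible probability-preserving map with positive entropy has a Lebesgue component.

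**(F7) Weak Palis theorems.** On a closed manifold, the systems that are Morse–Smale or have a horseshoe form a $C^1$-open and dense set. This holds for diffeomorphisms in every dimension [18] and for vector fields in dimensions two and three [19, 20]. On non-orientable surfaces it also uses Pugh's closing lemma.

We use two standard properties of these classes. A horseshoe carries an invariant measure of positive entropy. In a Morse–Smale system, each wandering orbit converges in the past and future, with asymptotic phase, to two different periodic orbits or equilibria.

## B Proofs of Theoretical Results

### Proofs for Section 3

**Lemma 1.** *(i) Given probability measures $\rho_j$ and numbers $B_j>0$, put $\rho=\sum_jB_j\rho_j/\sum_jB_j$. If $\|z_j\|_{\rho_j}\le B_j$ for all $j$, then $\|\sum_jz_j\|_\rho\le\sum_jB_j$.*

*(ii) Let $a,b:\mathbb Z\to\mathbb C^R$ be finitely supported, and let $z(t)=\sum_sa_{t-s}\cdot b_s$. Then $\|z\|_\rho\le\|a\|_{\ell^2}\|b\|_{\ell^2}$ for a probability measure $\rho$ depending only on $a$.*

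*Proof.* For (i), Cauchy–Schwarz gives $\sum_jB_j\|\hat u\|_{L^2(\rho_j)}\le(\sum_jB_j)\|\hat u\|_{L^2(\rho)}$. Now use (2).

For (ii), assume $a\ne0$ and take $d\rho=|\hat a(-\theta)|^2dm/\|a\|_{\ell^2}^2$. We have
$$u\cdot z=\int\hat u(\theta)\;\hat a(-\theta)\cdot\hat b(-\theta)\,dm.$$
Cauchy–Schwarz, Parseval and (2) give the claim. ∎

**Lemma 2 (Continuous liftings).** *Fix $A$ and $c$. Suppose each $x$ has a vector $b_x$ with $|b_x|\le G\le\infty$ and $\max_t|y_x(t)-c^\top A^tb_x|<\varepsilon$. Then (OR) holds for a continuous $g$ with $|g|\le G$.*

*Proof.* Each $b_x$ also works on a neighborhood of $x$. Combine finitely many of them with a partition of unity. Both bounds are preserved by convex combinations. ∎

**Lemma 3 (Sampling).** *Let $0<\gamma\le\frac12$ and $D\ge C\gamma^{-2}\log^2(1/\gamma)\log(H/\delta)$, with $C$ absolute. With probability at least $1-\delta$, the empirical measure $\rho_D$ of $D$ samples from $\rho$ satisfies*
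$$\|\hat u\|_{L^2(\rho)}\le14\|\hat u\|_{L^2(\rho_D)}+\gamma\|u\|_1\qquad\text{for all }u\in\mathbb C^H.$$

*Proof.* Put $I=\lceil\log_2(2/\gamma)\rceil$. For $1\le j\le I$ define
$$\tau_j=2^{-j},\qquad p_j=\frac{\gamma^24^j}{16I}<1,\qquad k_j=\lceil128\cdot4^j\log(12/p_j)\rceil\le CI4^j.$$
Let $\mathcal E$ consist of $0$ and the vectors $\pm\sqrt2e_t$ and $\pm i\sqrt2e_t$. Let $\mathcal V_j$ be the set of averages of $k_j$ elements of $\mathcal E$, so that $|\mathcal V_j|\le(4H+1)^{k_j}$. By (F2), the inequalities
$$\rho(|\hat v|>\tau_j/2)\le2\rho_D(|\hat v|>\tau_j/2)+p_j\qquad(v\in\mathcal V_j) \tag{5}$$
all hold at level $j$ except with probability at most
$$\exp\Big(4^j\Big[CI\log(4H+1)-\frac{\gamma^2D}{128I}\Big]\Big)\le(\delta/2)^{4^j}.$$
These probabilities sum to at most $\delta$. Assume from now on that (5) holds for every $j$.

Let $\|u\|_1=1$. Then $u$ is the expectation of a random element of $\mathcal E$. Let $v$ be the average of $k_j$ independent copies. By (F2), each $\theta$ satisfies $|\hat v(\theta)-\hat u(\theta)|>\tau_j/4$ with probability at most $p_j/3$. Hence some $v\in\mathcal V_j$ has
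$$(\rho+2\rho_D)\big(|\hat v-\hat u|>\tau_j/4\big)\le p_j.$$
Together with (5), this gives
$$\rho(|\hat u|>\tau_j)\le2\rho_D(|\hat u|>\tau_j/4)+2p_j.$$
Since $|\hat u|\le1$, we have $|\hat u|^2\le\tau_I^2+4\sum_j\tau_j^2\mathbf 1_{|\hat u|>\tau_j}$. We also have $\sum_j\tau_j^2\mathbf 1_{|\hat u|>\tau_j/4}\le\frac{64}3|\hat u|^2$. Therefore
$$\|\hat u\|^2_{L^2(\rho)}\le\frac{\gamma^2}4+\frac{\gamma^2}2+\frac{512}3\|\hat u\|^2_{L^2(\rho_D)}.\qquad∎$$

**Proof of Theorem 1.** (i) If $R_H(\varepsilon)=0$, then $B_H(\varepsilon)=0$, so assume $R_H(\varepsilon)\ge1$.

Suppose first that $F$ is onto. Extend $x=x_0$ to a full orbit. With the vectors from (4), set
$$z(t)=\frac1H\sum_{r\in\mathbb H}a_r\cdot b_{x_{t-r}}.$$
Each product is within $\varepsilon$ of $q(x_t)$, so $\|z-y_x\|_\infty\le\varepsilon$. Only the points $x_s$ with $|s|<H$ occur. Lemma 1(ii) gives $\|z\|_\rho\le(1+\varepsilon)\sqrt{2R}$, with $\rho$ independent of $x$.

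For general $F$, note that $R_{2H}\le2R_H$, because the second half of a trajectory is again a trajectory. Both $R_H$ and $B_H$ are nondecreasing in $H$, so we may assume $H=2^n$. For $L=2^j$ with $0\le j\le n$, define
$$z_j(t)=\frac1L\sum_{\substack{r+s=t\\0\le r<L,\ 1\le s\le L}}a_r\cdot b_{F^sx},\qquad\chi_j(t)=\frac{\min(t,2L-t)_+}{L}.$$
The sum has $L\chi_j(t)$ terms, so $|z_j-\chi_jy_x|\le\varepsilon\chi_j$. Lemma 1(ii) gives $\|z_j\|_{\rho_j}\le2\sqrt R$, with $\rho_j$ independent of $x$.

On $[1,H]$ we have $\chi_n+\frac12\sum_{j<n}\chi_j=1$. Indeed, this holds at powers of two, and the left side is affine between them. Hence $y_x$ is within $\varepsilon$ of
$$q(x)e_0+z_n+\tfrac12\sum_{j<n}z_j.$$
Since $\|e_0\|_m=1$, Lemma 1(i) gives $B_H(\varepsilon)\le1+(n+2)\sqrt R$.

(ii) Apply Lemma 3 with $\gamma=\eta/(2B)$. If $\|z\|_\rho\le B$, then for all $u$,
$$|u\cdot z|\le14B\|\hat u\|_{L^2(\rho_D)}+\tfrac\eta2\|u\|_1.$$
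The right side is the support function of the compact convex set
$$\{z':\|z'\|_{\rho_D}\le14B\}+\{z'':\|z''\|_\infty\le\eta/2\}.$$
So $z$ belongs to this set. The vectors $z'$ are exactly the sequences $(c^\top A^tb)_t$ with $|b|\le14B$. Lemma 2 finishes the proof. ∎

**Lemma 4 (Finitely many switches).** *For a regular system and $\varepsilon>0$, there are a finite $\Theta\subset\mathbb T$ and $M\ge1$ with the following property. For every $H$ and $x$, the trajectory $y_x$ is within sup-distance $\varepsilon/2$ of a finite sum*
$$\sum_l\beta_le^{i\omega_lt}\mathbf 1_{t\ge s_l},\qquad\omega_l\in\Theta,\quad s_l\in\mathbb H,\quad\sum_l|\beta_l|\le M. \tag{6}$$

*Proof.* Let $\Gamma$ be one of the finitely many orbits in the non-wandering set, and let $\eta>0$. We claim that $\Gamma$ has an open neighborhood $U_\Gamma$ with the following tracking property. Whenever $x,\dots,F^nx\in U_\Gamma$, some $p\in\Gamma$ satisfies $d(F^tx,F^tp)\le\eta$ for $0\le t\le n$.

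If $\Gamma$ is finite, take disjoint balls about its points. Make them so small that the image of the ball about $p$ meets only the ball about $Fp$.

If $\Gamma$ is a hyperbolic closed orbit, take a Poincaré section with origin on $\Gamma$. Let $P$ be the return map and $\tau$ the return time, both $C^1$. Hyperbolicity provides a norm $\|\xi\|=\max(\|\xi^s\|,\|\xi^u\|)$ and $\kappa<1$ such that, near the origin,
$$\|(P\xi)^s\|\le\kappa\|\xi\|,\qquad\|(P^{-1}\xi)^u\|\le\kappa\|\xi\|.$$
Suppose the successive crossings $\xi_0,\dots,\xi_k$ have norm at most a small $r$. Then $\|\xi_j\|\le\kappa\max(\|\xi_{j-1}\|,\|\xi_{j+1}\|)$ for $0<j<k$. Iterating gives $\|\xi_j\|\le r\kappa^{\min(j,k-j)}$, and hence
$$\sum_j|\tau(\xi_j)-\tau(0)|\le Cr\qquad\text{uniformly in }k.$$
So the crossing points and crossing times stay within $O(r)$ of those of one solution on $\Gamma$. Continuous dependence over a single turn extends this bound to all times, including incomplete turns at either end. It also handles segments with no crossing. Shrinking $U_\Gamma$ keeps the arcs between samples close to $\Gamma$ and makes $r$ as small as required. This proves the claim.

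The sequences $(q(F^tp))_t$ with $p\in\Gamma$ are within $\varepsilon/4$ of trigonometric polynomials with a common finite frequency set and uniformly bounded coefficients. This is exact for finite $\Gamma$ and follows from Fejér's theorem for a closed orbit. Let $\Theta$ consist of $0$ and all these frequencies.

Choose $\eta$ so that $q$ varies by at most $\varepsilon/4$ over distance $\eta$. Shrink the $U_\Gamma$ so that they are disjoint and $F(U_\Gamma)\cap U_{\Gamma'}=\emptyset$ for $\Gamma\ne\Gamma'$. Let $U$ be their union.

The compact set $\mathbb X\setminus U$ consists of wandering points. Cover it by finitely many open sets $W$ with $F^t(W)\cap W=\emptyset$ for all integers $t\ge t_W$. An orbit visits each $W$ at most $t_W$ times. So every orbit spends at most $N=\sum_Wt_W$ steps outside $U$.

The remaining times form at most $N+1$ intervals, each spent in a single $U_\Gamma$. On each interval use the corresponding trigonometric polynomial, and at each exceptional time use the exact value of $y_x$. The indicator of an interval in $\mathbb H$ is a step or a difference of two steps. This gives (6). ∎

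**Proof of Theorem 2.** For $s,t\in\mathbb H$ we have $\mathbf 1_{t\ge s}=w(t-s)$, so each step has $\rho_H$-norm at most $L_H$. Average the rotations of $\rho_H$ by the elements of $\Theta$. Lemma 4 then gives $B_H(\varepsilon)\le\sqrt{|\Theta|}\,ML_H$.

Write the sampled frequencies as $\theta_j=\pi k_j/H$ and define
$$\tilde w(t)=\frac{L_H}n\sum_{j=1}^n\frac{w_{k_j}}{|w_{k_j}|}e^{i\theta_jt}.$$
This is an unbiased estimate of $w(t)$. Suppose $n\ge64M^2L_H^2\varepsilon^{-2}\log(8H/\delta)$. By (F2) and a union bound over one period, $\|\tilde w-w\|_\infty\le\varepsilon/(4M)$ with probability at least $1-\delta$.

Replace each step in (6) by $\tilde w(t-s_l)$. The result is within $3\varepsilon/4$ of $y_x$. It has the form $c^\top A^tb_x$, and each entry of $b_x$ has modulus at most $\sqrt D\,ML_H/n$. Thus $|b_x|\le|\Theta|ML_H$, and Lemma 2 applies. Taking $\delta=\frac12$ gives $D_H(\varepsilon)\lesssim\log^3H$.

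Finally, suppose $\bigcap_tF^t(\mathbb X)$ is the non-wandering set. By compactness, $F^{N'}(\mathbb X)\subset U$ for some $N'$. From time $N'$ on, every trajectory is therefore within $\varepsilon/2$ of a single polynomial with frequencies in $\Theta$. A nilpotent shift of size $N'$ corrects the earlier values. By Lemma 2, $D_H(\varepsilon)\le|\Theta|+N'$. ∎

**Proof of Proposition 1.** Put $J=|\alpha_+-\alpha_-|$ and $S=\sum_j|1-\mu_j|^{-1}$. We construct a short filter of bounded gain that makes every forecast constant. Let $n_j=\lceil4S/j\rceil$ and define
$$M_j(\zeta)=\frac1{n_j}\sum_{r=0}^{n_j-1}\zeta^r,\qquad Q(\zeta)=\prod_{j=1}^D\Big(1+\frac{\zeta-1}{1-\mu_j}\Big)\prod_{j=1}^DM_j(\zeta).$$
Then $Q(1)=1$ and $Q(\mu_j)=0$. The degree $n$ of $Q$ is at most $D+4S(1+\log D)$.

In the $\ell_1$ norm of coefficients, $\|M_j\|_1=1$ and $\|(\zeta-1)M_j\|_1=2/n_j\le j/(2S)$. Expand the first product in powers of $\zeta-1$, and pair $(\zeta-1)^k$ with $M_1,\dots,M_k$. This gives
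$$\|Q\|_1\le\sum_{k=0}^D\frac{S^k}{k!}\prod_{j=1}^k\frac j{2S}\le2.$$
For any forecast $z(t)=c^\top A^tb$, the filtered value $\sum_rQ_rz(t+r)$ does not depend on $t$.

Choose $k_0$ with $|q(x_{\pm k})-\alpha_\pm|\le J/16$ for all $k\ge k_0$. Suppose (OR) holds with $H>2(n+k_0)$, and start at $x_{-n-k_0}$. Evaluate the filter at $t=0$ and at $t=n+2k_0$. Its constant value is then within $2(\varepsilon+J/16)\le3J/8$ of both $\alpha_-$ and $\alpha_+$, which is impossible. Hence (OR) implies
$$H\le2k_0+2D+8S(1+\log D).$$

Assume $K\ge1$ and put $r_0=1/(8KD)$. With probability at least $7/8$, all $|1-\mu_j|$ exceed $r_0$. Moreover,
$$\mathbb E\min(|1-\mu|^{-1},r_0^{-1})\le1+K\log(1/r_0).$$
By Markov's inequality, $S\le8D(1+K\log(8KD))$ with probability at least $3/4$. This event meets the event that (OR) is achievable. So $H\lesssim D\log^2(2D)$, which gives the claim. ∎

### Proofs for Section 4

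A *test* is a random pair $(x,u)\in\mathbb X\times\mathbb C^H$ such that $\mathbb E|u\cdot v|^2\le|v|^2$ for all $v\in\mathbb C^H$. Every test satisfies
$$\mathbb E\|u\|_1\le H,\qquad\mathbb E\|\hat u\|_{L^2(\rho)}\le\sqrt H\quad\text{for every }\rho. \tag{7}$$

**Lemma 5.** *For every test,*
$$|\mathbb E\,u\cdot y_x|\le\sqrt H\min\big\{B_H(\varepsilon),(1+\varepsilon)\sqrt{R_H(\varepsilon)}\big\}+\varepsilon\,\mathbb E\|u\|_1.$$

*Proof.* If $\rho$ is $(B,\varepsilon)$-admissible, then $|u\cdot y_x|\le B\|\hat u\|_{L^2(\rho)}+\varepsilon\|u\|_1$. Now use (7). For the other bound, (4) gives
$$|u\cdot y_x|\le(1+\varepsilon)\sqrt R\,\Big|\sum_tu(t)a_t\Big|+\varepsilon\|u\|_1.$$
Applying the test property to each coordinate gives $\mathbb E|\sum_tu(t)a_t|^2\le\sum_t|a_t|^2\le H$. ∎

**Proof of Theorem 3.** Choose $s$ uniformly from $\mathbb H$. Put $x=x_{-s}$ and
$$u(t)=\frac{\sqrt H}\pi\,\frac{e^{-i\omega(t-s)}}{t-s}\quad(t\ne s),\qquad u(s)=0.$$
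This is a test by Hilbert's inequality. It satisfies
$$\mathbb E\|u\|_1=\frac{2\sqrt H}\pi\sum_{k=1}^{H-1}\Big(\frac1k-\frac1H\Big)\le\frac{2\sqrt H}\pi\log H.$$
The bounded sequence $v_k=e^{-i\omega k}q(x_k)-e^{i\omega k}q(x_{-k})$ has Cesàro mean $\alpha_+-\alpha_-$. Summation by parts therefore gives
$$\mathbb E\,u\cdot y_x=\frac{\sqrt H}\pi\sum_{k=1}^{H-1}\Big(\frac1k-\frac1H\Big)v_k=\frac{\sqrt H}\pi\big(\alpha_+-\alpha_-+o(1)\big)\log H.$$
Apply Lemma 5. ∎

**Lemma 6 (Stationary tests).** *Let $\nu$ be invariant and $\eta>0$. There is $a>0$ such that the following holds for all large $H$. For every subspace $V\subset\mathbb C^H$ with $\dim V\le aH$, some test satisfies $u\cdot v=0$ for all $v\in V$ and $\mathbb E\,u\cdot y_x\ge(\Lambda_\nu-\eta)H$.*

*Proof.* Draw $x$ from $\nu$. The matrix $\Sigma=\mathbb E\,y_xy_x^*$ is the Toeplitz matrix of $\sigma_\nu$. Let $P$ be the orthogonal projection onto $V^\perp$, and let $G$ be the pseudo-inverse of $(P\Sigma P)^{1/2}$. Then $G=PGP$.

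Put $u=\overline{Gy_x}$, so that $u\cdot v=y_x^*Gv$. This vanishes on $V$, and
$$\mathbb E|u\cdot v|^2=v^*G\Sigma Gv\le|v|^2,\qquad\mathbb E\,u\cdot y_x=\operatorname{tr}\big[(P\Sigma P)^{1/2}\big].$$
Choose a continuous compactly supported $\psi$ with $0\le\psi(s)\le\sqrt s$ on $[0,\infty)$ and $\int\psi(f_\nu)\,dm\ge\Lambda_\nu-\eta/3$. By Cauchy interlacing,
$$\operatorname{tr}\big[(P\Sigma P)^{1/2}\big]\ge\operatorname{tr}\psi(\Sigma)-\|\psi\|_\infty\dim V.$$
Take $a\|\psi\|_\infty\le\eta/3$ and use (F4). ∎

**Proof of Theorem 4.** Both lower bounds follow from Lemma 5, (7) and Lemma 6 with $V=\{0\}$.

For the upper bound, let $\mathcal W$ be the convex set of continuous $v>0$ on $\mathbb T$ with $\int v^{-1}dm\le1$. Fix $v\in\mathcal W$ and a probability measure $\rho\ge v^{-1}m$. Since $u\cdot y_x=\int\hat u(\theta)\hat y_x(-\theta)\,dm$, (2) gives
$$\frac{\|y_x\|_\rho^2}H\le\int v\,d\pi_{x,H},\qquad d\pi_{x,H}=\frac{|\hat y_x(-\theta)|^2}H\,dm.$$
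The measure $\pi_{x,H}$ has mass at most one. For fixed $k\ge0$,
$$\int e^{ik\theta}d\pi_{x,H}=\frac1H\sum_{t=0}^{H-k-1}q(F^{t+k}x)\,\overline{q(F^tx)}.$$
Take any sequence of initial conditions and horizons $H\to\infty$. Along a subsequence, the measures $H^{-1}\sum_{t<H}\delta_{F^tx}$ converge to an invariant measure $\nu$. The displayed formula shows that $\pi_{x,H}\to\sigma_\nu$ weakly along that subsequence. Consequently,
$$\limsup_{H\to\infty}\frac{B_H(0)^2}H\le\inf_{v\in\mathcal W}\max_\nu\int v\,d\sigma_\nu=\max_\nu\inf_{v\in\mathcal W}\int v\,d\sigma_\nu.$$
The equality is Sion's minimax theorem. It applies because the invariant measures form a compact convex set, and the integral is affine and continuous in each variable.

By rescaling $v$, the inner infimum is at most $\int v\,d\sigma_\nu\int v^{-1}dm$ for every continuous $v>0$. The same holds for Borel $v$ bounded above and away from zero, by approximation in $L^1(m+\sigma_\nu)$ within the same bounds.

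Let $Z$ be a Lebesgue-null set carrying the singular part of $\sigma_\nu$. Take $v=\eta+(f_\nu+\eta)^{-1/2}\mathbf 1_{\mathbb T\setminus Z}$. Then
$$\int v\,d\sigma_\nu\int v^{-1}dm\le(\eta+\Lambda_\nu)\int\sqrt{f_\nu+\eta}\,dm\longrightarrow\Lambda_\nu^2\qquad(\eta\to0).$$
Since $B_H(\varepsilon)\le B_H(0)$, the upper bound follows.

Every $\sigma_\nu$ is singular exactly when $\Lambda=0$. If $\Lambda>0$, we have already shown that $R_H(\varepsilon)$ is linear for small $\varepsilon$.

If $\Lambda=0$, choose for each $H$ a measure $\rho$ with $\sup_x\|y_x\|_\rho=o(\sqrt H)$. Fix $a>0$ and apply (F5) to the norm-one map $u\mapsto\hat u\in L^2(\rho)$. The annihilator of the resulting subspace $E$ has dimension at most $aH$. By duality, its sup-distance to $y_x$ is
$$\sup_{u\in E,\ \|u\|_1\le1}|u\cdot y_x|\le C_aH^{-1/2}\|y_x\|_\rho=o(1),$$
uniformly in $x$. Since $a$ was arbitrary, $R_H(\varepsilon)=o(H)$. ∎

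**Proof of Theorem 5.** Openness and density of the two classes is (F7).

*Rank and kernel norm in (a).* A Morse–Smale system is regular, so Theorem 2 gives the upper bounds. Its non-wandering set has lower dimension than $\mathbb X$, so a wandering orbit exists. By (F7), the forward and backward empirical measures of this orbit converge to probability measures $\nu_+$ and $\nu_-$ with disjoint supports. The outputs with $\int q\,d\nu_+\ne\int q\,d\nu_-$ form an open and dense set. For these outputs, Theorem 3 with $\omega=0$ gives the lower bounds.

*Rank and kernel norm in (b).* Choose an invariant measure $\nu$ of positive entropy. By (F6), the functions with singular spectral measure form a proper closed subspace of $L^2(\nu)$. Continuous functions, even real ones, span a dense subspace of $L^2(\nu)$. So the outputs with $\Lambda_\nu=0$ form a proper closed subspace of $C(\mathbb X)$, whose complement is open and dense. On this complement, apply Theorem 4 and $D_H\le H$.

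*Upper bounds on the defect.* Let $(A,c,g)$ satisfy (OR), with $A$ unitary and $|c|=1$. We average $g$ along orbits, in the spirit of the invariance transform of [1]:
$$\bar g=\frac1H\sum_{s\in\mathbb H}A^s\,g\circ F^{-s}.$$
By (OR), $\|q-c^\top\bar g\|_\infty\le\varepsilon$. The defect telescopes:
$$\bar g\circ F-A\bar g=\frac1H\big(g\circ F-A^Hg\circ F^{1-H}\big).$$
Hence $\ell_D(\varepsilon)\le2\sup|g|/H$.

In case (a), use Theorem 2 with $\log H$ a small multiple of $D^{1/3}$, padding the predictor with zeros to reach rank $D$. This gives $\ell_D(\varepsilon)\le e^{-D^{1/3}/C}$. In case (b), take $H=D$, $g(x)=y_x$, $c=e_0$ and $A$ the cyclic shift. This gives $\ell_D(\varepsilon)\le2/\sqrt D$.

*Lower bounds on the defect.* Take any predictor allowed in the definition of $\ell_D(\varepsilon)$. Put $r=g\circ F-Ag$ and $\ell=\sup|r|$. Then
$$c^\top g(F^tx)=c^\top A^tg(x)+z_x(t),\qquad z_x(t)=\sum_{s=1}^tc^\top A^{t-s}r(F^{s-1}x). \tag{8}$$

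In case (a), use $|z_x(t)|\le t\ell$. If $\ell\le\varepsilon/H$, then $D\ge D_H(2\varepsilon)\gtrsim\log^2H$. This is false for $H=\lceil e^{C\sqrt D}\rceil$ when $C$ is large. So $\ell>\varepsilon/H$ for this $H$, which proves the bound.

In case (b), let $\varepsilon<\Lambda_\nu/4$. Apply Lemma 6 with $\eta=\Lambda_\nu/2$, $H=\lceil D/a\rceil$ and $V=\{(c^\top A^tb)_t:b\in\mathbb C^D\}$. By Lemma 1(ii), $\|z_x\|_\rho\le\ell H$ for a measure $\rho$ independent of $x$. The test annihilates the term $c^\top A^tg(x)$ in (8), so (7) gives
$$\tfrac12\Lambda_\nu H\le\mathbb E\,u\cdot y_x\le\ell H^{3/2}+\varepsilon H.$$
Therefore $\ell\ge\Lambda_\nu/(4\sqrt H)\gtrsim D^{-1/2}$. ∎
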